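\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dop}{\mathit{do}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Linear Laws of Causal Entropy and Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal entropy and causal information gain measure how interventions change the uncertainty about an outcome. They are known to satisfy chain rules, and examples show that the gain can be negative and can violate the data processing inequality. We replace these separate facts by a classification that covers every causal graph, with or without hidden variables. For a fixed intervened variable, observational distribution of that variable and intervention protocol, every linear combination of gains either equals an explicit observational expression or takes every real value. A polynomial-time test on the graph separates the two cases. This gives necessary and sufficient conditions for non-negativity and for data processing, and it reduces every linear inequality between such gains to an ordinary entropy inequality. The test rests on a completeness theorem: the chain rules and two graphical rules generate all linear identities between causal entropies, across all intervention targets.
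\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning methods choose variables or representations by comparing mutual informations. Decision trees \citep{quinlan} and the information bottleneck \citep{tishby} are two examples. Reasoning about such methods depends on a few general laws, chiefly non-negativity, the chain rule and the data processing inequality. When the aim is to control an outcome, mutual information is the wrong score, because it also counts dependence due to confounding. \citet{simoes23} introduced causal entropy and causal information gain for this situation, and the gain has since been used as a learning objective \citep{simoes25}.

The laws of these quantities were first studied by \citet{simoes24}. On the positive side, they expressed causal entropy as a conditional entropy after a stochastic intervention and derived chain rules. On the negative side, they showed that the gain can be negative, and gave a model on the chain $X\to Y\to Z$ in which intervening on $X$ gains more about $Z$ than about $Y$. These results do not tell us for which graphs and protocols the classical laws fail, whether weaker inequalities survive, or which other identities hold.

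In this paper we answer these questions for arbitrary causal graphs. Our contributions are the following.
\begin{itemize}
\item We prove that a linear combination of gains for one intervened variable is either an explicit observational quantity or takes every real value (Theorem~\ref{thm:main}). This holds for each prescribed protocol and each prescribed positive distribution of the intervened variable. A joint version excludes nonlinear inequalities as well. For instance, if the protocol differs at all from the distribution of $X$, the gains along a chain starting at $X$ can be any sequence of real numbers.
\item We determine exactly when the gain is non-negative and when it obeys the data processing inequality (Corollaries~\ref{cor:sign} and~\ref{cor:dpi}). We also describe all linear inequalities that hold for every protocol (Corollary~\ref{cor:all}).
\item We find all linear identities between causal entropies (Theorem~\ref{thm:complete}). They are generated by two rules, they can be recognized in polynomial time, and every other linear equation fails in almost every model.
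\end{itemize}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:entropy} treats identities for causal entropy, and Section~\ref{sec:gain} uses them to classify inequalities for the gain. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:discussion} describes what remains open. All theorems and corollaries are proved in the appendices.

\section{Formal Setting}
\label{sec:setting}

All variables have finite ranges, and entropies are measured in bits. We use the standard properties of entropy $H$ and mutual information $I$ freely \citep{cover}.

\subsection{Graphs and Models}

Let $G$ be a directed acyclic graph with node set $V$. We identify nodes with variables. For $S\subseteq V$ we write $R_S$ for the joint range, $x_S$ for an element of $R_S$, and $\pa(S)$ for the set of all parents of nodes in $S$. The graph $G-T$ is obtained by deleting the nodes in $T$. The set $\An_T(S)$ consists of $S$ and its ancestors in $G-T$. We omit the braces around singletons.

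A structural causal model (SCM) \emph{over $G$} generates each node $v$ from its parents and an independent noise variable. It is described by \emph{kernels} $\theta_v(x_v\mid x_{\pa(v)})$, and it is \emph{positive} if all their entries are positive. A kernel may ignore some of its arguments. Hidden variables are nodes that do not occur in the quantities under study, so they need no separate treatment. Appendix~\ref{app:scm} lists the facts about SCMs that we use.

\subsection{Causal Entropy and Causal Information Gain}

To compare different intervention targets, we let a \emph{protocol} be a distribution $q$ on $R_V$. An intervention on $T\subseteq V$ draws its value $T'$ from the marginal $q_T$, independently of the model.

\begin{definition}[Causal Entropy and Gain \citep{simoes23}]
For disjoint $S,T\subseteq V$, the \emph{causal entropy} and the \emph{causal information gain} are
\begin{align*}
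h(S,T)=H_c(S\mid\dop(T\sim T'))&:=\sum_{x_T}q_T(x_T)\,H(S\mid\dop(T=x_T)),\\
I_c(S\mid\dop(T\sim T'))&:=H(S)-h(S,T).
\end{align*}
\end{definition}

In particular $h(S,\emptyset)=H(S)$ and $h(\emptyset,T)=0$. The chain rule of \citet{simoes24} says that the conditional causal entropy of $S_1$ given $S_2$ is $h(S_1\cup S_2,T)-h(S_2,T)$. Their conditional gain and post-intervention mutual information are therefore also linear combinations of the $h(S,T)$, and it suffices to study such combinations.

\section{Identities for Causal Entropy}
\label{sec:entropy}

This section gives two rules for rewriting causal entropies. It then introduces a decomposition into blocks and uses it to show that the rules are complete.

\subsection{Two Rules}

A \emph{term} is a symbol $h(S,T)$ with $S\neq\emptyset$ and $S\cap T=\emptyset$. An \emph{expression} is a formal real linear combination of terms. It is an \emph{identity for $G$} if it evaluates to zero for every SCM over $G$ and every protocol. The following equations always hold.
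\begin{enumerate}[label=(R\arabic*)]
\item If distinct $a,b\in S$ are d-separated by $S\setminus\{a,b\}$ in $G-T$, then
\[
h(S,T)=h(S\setminus a,T)+h(S\setminus b,T)-h(S\setminus\{a,b\},T).
\]
\item If $v\in T$ has no child in $\An_T(S)$, then $h(S,T)=h(S,T\setminus v)$.
\end{enumerate}
An \emph{instance} of a rule is its left side minus its right side. A term is \emph{reduced} if it is not the left side of either rule.

\subsection{Blocks}

The next definition records a c-component \citep{tian}, the variables summed out inside it, and its ancestors after the intervention.

\begin{definition}[Blocks]
\label{def:block}
Let $h(S,T)$ be a term and $A=\An_T(S)$. Among the edges of $G$ inside $A$, keep the edges $u\to w$ with $u\notin S$. Each connected component $C$ of the resulting graph on $A$ gives a \emph{block} $(D,L,B)$ of the term, where
\[
D=C\cap S,\qquad L=C\setminus S,\qquad B=\An_T(D).
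\]
The \emph{net coefficient} of a triple $(D,L,B)$ in an expression is the sum of the coefficients of the terms that have it as a block.
\end{definition}

Each node of $L$ has a directed path in $A$ to $S$, and the first node of $S$ on this path lies in $D$. Hence $D\ne\emptyset$ and $C\subseteq B$.

\begin{example}
Let $G$ have edges $U\to X$, $X\to Y$ and $U\to Y$. The term $h(Y,X)$ has the single block $(\{Y\},\{U\},\{U,Y\})$. The term $h(\{U,Y\},X)$ has the two blocks $(\{U\},\emptyset,\{U\})$ and $(\{Y\},\emptyset,\{U,Y\})$.
\end{example}

\subsection{Completeness}

\begin{theorem}[Completeness of the Rules]
\label{thm:complete}
Fix any ranges with at least two elements each, and any protocol on them. For an expression $\cE$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cE$ is an identity for $G$.
\item With the fixed ranges and protocol, $\cE$ vanishes on a set of kernels of positive Lebesgue measure.
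\item Every block has net coefficient zero in $\cE$.
\item $\cE$ is a linear combination of instances of \textup{(R1)} and \textup{(R2)} that involve only variables occurring in $\cE$.
\end{enumerate}
Moreover, no nonzero combination of reduced terms is an identity.
\end{theorem}

A term has at most $|V|$ blocks, which are found by graph search. For rational coefficients, (c) is thus a polynomial-time test. By (b), a false identity is refuted by almost every binary model.

By (d), derivations never have to mention hidden variables. For any set of observed variables, the reduced terms in those variables form a basis for the span of their causal entropies. The case $T=\emptyset$ says that every linear equation between the observed entropies of a hidden-variable Bayesian network is a combination of observed conditional independences. This holds even when the observed distribution obeys further equality constraints, such as those of \citet{tian}.

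\section{Inequalities for Causal Information Gain}
\label{sec:gain}

We first state the main theorem. We then apply it to non-negativity and data processing, and finally to inequalities that hold for all protocols.

\subsection{The Possible Values of Gains}

Fix a node $X$ with $|R_X|\ge2$, a positive distribution $p$ on $R_X$, and any protocol $q$ on $R_X$. Let $\cM_p$ be the class of SCMs over $G$ in which $X$ has distribution $p$. The other ranges are arbitrary. For $S\subseteq V\setminus X$ we abbreviate $I_c(S\mid\dop(X\sim X'))$ to $I_c(S)$. A \emph{gain expression} is a formal combination $\Lambda=\sum_Sc_SI_c(S)$.

The following example shows the mechanism behind the theorem in its simplest form.

\begin{example}
Let $G$ be $X\to Y\to Z$ and suppose $\kappa=p(x_1)-q(x_1)>0$ for some $x_1$. Let $Y=0$ if $X=x_1$, and let $Y$ be uniform on $\{1,\dots,k\}$ otherwise. Let $Z$ be uniform on $\{1,\dots,k\}$ if $Y=0$, and let $Z=0$ otherwise. If $e$ is the entropy of the indicator of $X=x_1$, then
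\[
I_c(Y)=e-\kappa\log k,\qquad I_c(Z)=e+\kappa\log k.
\]
Any mismatch between $p$ and $q$ is magnified by letting $X$ switch a large source of noise on and off.
\end{example}

When $q=p$, the intervention preserves the distribution of $X$ but still removes its dependence on its ancestors. Two sets of nodes let us treat both cases together.

\begin{definition}[Active Blocks and Signature]
\label{def:active}
Let $M$ be the set of proper descendants of $X$. If $q\neq p$, let $W=V\setminus X$. If $q=p$, let $W$ be the set of $v\ne X$ such that $\An_X(v)$ contains a proper ancestor of $X$. These are the nodes joined to $X$ by a back-door path without colliders.

A block $(D,L,B)$ of a term $h(S,X)$ is \emph{active} if $B$ meets both $M$ and $W$. The \emph{signature} $\sigma(\Lambda)$ of $\Lambda=\sum_Sc_SI_c(S)$ is the vector of net coefficients of the active blocks in $\sum_Sc_Sh(S,X)$.
\end{definition}

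Both $M$ and $W$ are closed under taking descendants in $G-X$. A block is therefore active exactly when $D$ meets both sets. The signature is linear in $\Lambda$ and computable in polynomial time. It depends on $p$ and $q$ only through whether they are equal. Finally, define the observational quantity
\begin{equation}
\label{eq:J}
J(S):=H(S)-H(S\setminus M)-H(S\setminus W\mid X)+H(S\setminus(M\cup W)).
\end{equation}
For $q\neq p$ this is just $H(S\cap M\mid S\setminus M)$.

\begin{theorem}[Gains Are Observational or Unconstrained]
\label{thm:main}
Let $G$, $X$, $p$ and $q$ be as above.
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda=\sum_Sc_SI_c(S)$ has $\sigma(\Lambda)=0$, then $\Lambda=\sum_Sc_SJ(S)$ in every model of $\cM_p$.
\item If $\Lambda_1,\dots,\Lambda_d$ have linearly independent signatures, then for every $y\in\R^d$ there is a positive model in $\cM_p$ with $(\Lambda_1,\dots,\Lambda_d)=y$. Each variable of this model has at most $K(1+\|y\|_\infty)$ bits, where $K$ does not depend on $y$.
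\end{enumerate}
In particular, a gain expression with nonzero signature takes every real value on $\cM_p$.
\end{theorem}

The number of bits in (b) has the optimal order, since $|I_c(S)|\le\log|R_S|$.

\subsection{Non-negativity and Data Processing}

Theorem~\ref{thm:main} turns the two counterexamples of \citet{simoes24} into exact criteria.

\begin{corollary}[Criterion for Non-negativity]
\label{cor:sign}
If $h(S,X)$ has an active block, then $I_c(S)$ takes every real value on $\cM_p$. Otherwise, throughout $\cM_p$,
\[
I_c(S)=I(X;S\cap M\mid S\setminus M)\ge0.
\]
\end{corollary}

\begin{corollary}[Criterion for Data Processing]
\label{cor:dpi}
Let $X,Y,Z$ be distinct nodes, with $Z$ a descendant of $X$. Then $I_c(Z)\le I_c(Y)$ holds throughout $\cM_p$ if and only if
\begin{enumerate}[label=(\roman*)]
\item $q=p$,
\item every back-door path from $X$ to $Z$ has a collider, and
\item $Y$ d-separates $X$ from $Z$ in $G$.
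\end{enumerate}
If \textup{(i)} or \textup{(ii)} fails, then $I_c(Z)-I_c(Y)$ takes every real value. Furthermore, for distinct nodes $Y_1,\dots,Y_d\in M\cap W$, the vector $(I_c(Y_1),\dots,I_c(Y_d))$ takes every value in $\R^d$.
\end{corollary}

If $Z$ is not a descendant of $X$, then $I_c(Z)=0$ and Corollary~\ref{cor:sign} settles the comparison. On the chain $X\to Y\to Z$, data processing holds for exactly one protocol, namely $q=p$. For any other protocol there is no function $f\colon\R\to\R$ such that $I_c(Z)\le f(I_c(Y))$ holds throughout $\cM_p$.

\subsection{Inequalities That Hold for Every Protocol}

We now let $p$ and $q$ vary. In this setting we can also allow a joint intervention on several nodes.

\begin{corollary}[All Linear Inequalities]
\label{cor:all}
Let $X$ be a nonempty set of nodes, and let $M$ be the set of its descendants outside $X$. The inequality $\sum_Sc_SI_c(S)\ge0$ holds for all SCMs over $G$ and all protocols if and only if
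\begin{enumerate}[label=(\roman*)]
\item every block $(D,L,B)$ with $B\cap M\neq\emptyset$ has net coefficient zero in $\sum_Sc_Sh(S,X)$, and
\item $\sum_Sc_SH(S\cap M\mid S\setminus M)\ge0$ holds for all SCMs over $G$.
\end{enumerate}
Under \textup{(i)}, the left sides of the two inequalities are equal in every model and for every protocol.
\end{corollary}

Thus a combination of gains that is bounded on one side cannot depend on the protocol at all. Such combinations are nevertheless plentiful.

\begin{example}
On $U\to X\to Y$, every protocol gives $I_c(Y)-I_c(\{U,Y\})=I(U;Y)\ge0$. Here enlarging the outcome can only lower the gain, which is the reverse of the behaviour of mutual information.
\end{example}

\begin{example}
\label{ex:star}
Let $G$ consist of the edges $X\to Y_i$ for $i=1,\dots,n$. The blocks of $h(S,X)$ are the triples $(\{Y_i\},\emptyset,\{Y_i\})$ with $Y_i\in S$. Condition (i) reads $\sum_{S\ni Y_i}c_S=0$ for all $i$, which is the definition of a \emph{balanced} expression. Any joint distribution of the $Y_i$ arises by taking $X=(Y_1,\dots,Y_n)$. Hence the gains on this graph satisfy exactly the balanced information inequalities. These include submodularity and the non-Shannon inequality of \citet{zy98}.
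\end{example}

\begin{remark}[A Common Target Is Needed]
\label{rem:two}
Take the graph with edges $X_1\to X_2$, $X_2\to Y$ and $X_2\to Z$. Let $\Lambda_j$ be $I_c(Y)+I_c(Z)-I_c(\{Y,Z\})$ computed for the target $X_j$. Then $\Lambda_2-\Lambda_1$ is the average of $I(Y;Z\mid\dop(X_1=x))$ over the protocol. It is non-negative and does depend on the protocol. The conclusion of Corollary~\ref{cor:all} therefore fails for expressions that mix targets, although Theorem~\ref{thm:complete} still gives all their identities.
\end{remark}

\section{Related Work}
\label{sec:related}

The closest work is \citet{simoes24}, whose chain rules and counterexamples are our starting point. The definitions are from \citet{simoes23}, who drew on \citet{griffiths} and showed that the gain vanishes when there is no total effect. \citet{simoes25} use the gain to learn abstractions. Information flow \citep{ay} and causal influence \citep{janzing} are different quantities, defined as divergences and hence non-negative. We know of no earlier classification of the identities or inequalities for causal entropy or gain.

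Rules (R1) and (R2) are entropic forms of the first rule of the do-calculus and of a special case of its third rule \citep{pearl}. The do-calculus is complete for identifying interventional distributions \citep{huang,shpitser}. Theorem~\ref{thm:complete} concerns a different question, namely linear relations between the entropies of such distributions. Its almost-everywhere statement is modelled on the theorem of \citet{meek} for single conditional independences.

Linear equations that encode conditional independence are studied through the I-measure for Markov random fields \citep{yly} and through imsets \citep{studeny,hu}. That literature seeks equations that characterize a model, whereas we determine all equations that a model satisfies, with interventions and hidden variables allowed. Entropy inequalities for observed distributions on causal graphs are developed by \citet{chaves}, \citet{weilenmann} and \citet{finkelstein}. Corollary~\ref{cor:all} reduces inequalities between gains to that setting.

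Three ingredients of our proofs are borrowed. The factorization behind Definition~\ref{def:block} is the c-component factorization of \citet{tian}. Lemma~\ref{lem:logs} is a classical pole-order argument from integration in finite terms \citep{rosenlicht}. Combining independent copies with a switching variable of bounded entropy is the device by which \citet{zy97} proved that the closure of the entropy region is a convex cone.

\section{Discussion and Conclusion}
\label{sec:discussion}

Causal information gain obeys the laws of mutual information only under specific conditions. The gain of a single descendant is guaranteed to be non-negative exactly when the protocol matches the observational distribution and there is no confounding, and it then equals the mutual information. Outside this case the graph imposes no relation at all between the gains of individual descendants. An algorithm that discards outcomes because they lie farther downstream therefore needs assumptions on the mechanisms or on the ranges.

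Our results decide all linear identities, but they do not decide all linear inequalities. Corollary~\ref{cor:all} leaves an ordinary entropy inequality to be checked. This cannot be avoided: by Example~\ref{ex:star} every balanced information inequality occurs, and the validity of a general linear information inequality reduces to the balanced case \citep{chan}. Two further problems remain open. One is to classify inequalities that mix intervention targets, as in Remark~\ref{rem:two}. The other is to find the exact set of possible gains when all ranges are fixed.

\appendix

\section{Structural Causal Models}
\label{app:scm}

Every family of kernels $\theta=(\theta_v)_{v\in V}$ comes from an SCM over $G$. Its interventional distributions are given by the truncated factorization \citep{pearl}
\begin{equation}
\label{eq:trunc}
\Pr(x_{V\setminus T}\mid\dop(T=x_T))=\prod_{v\notin T}\theta_v(x_v\mid x_{\pa(v)}).
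\end{equation}
If $B$ is closed under ancestors in $G-T$, the marginal on $B$ is the same product restricted to $v\in B$. We use two further facts.

\begin{enumerate}[label=(F\arabic*)]
\item Nodes $a$ and $b$ are d-separated by a set $E$ if and only if $E$ separates them in the moral graph of the subgraph induced on $\{a,b\}\cup E$ and its ancestors. They are then conditionally independent given $E$ in every distribution that factorizes over the graph \citep{lauritzen}.
\item For any finite ranges with at least two elements each, Lebesgue-almost every family of kernels has only the conditional independences given by d-separation \citep{meek}.
\end{enumerate}

\section{Decomposing Causal Entropy into Blocks}
\label{app:blocks}

For $B\subseteq V$, let
\[
P_B(x)=q_{V\setminus B}(x_{V\setminus B})\prod_{v\in B}\theta_v(x_v\mid x_{\pa(v)}).
\]
This is a distribution on $R_V$, and we use the same symbol for its marginals. For a block $\beta=(D,L,B)$ put $C=D\cup L$ and $F=(C\cup\pa(C))\setminus L$, and define
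\[
Q_{D,L}(x_F)=\sum_{x_L}\prod_{v\in C}\theta_v(x_v\mid x_{\pa(v)}),\qquad
\phi_\beta=-\sum_{x_F}P_B(x_F)\log Q_{D,L}(x_F).
\]
Summands with $P_B(x_F)=0$ are omitted. The others are finite because $C\subseteq B$. Note that $\phi_\beta$ involves only the kernels of nodes in $B$. If $\beta$ is a block of $h(S,T)$, then a parent of $C$ outside $S\cup T$ lies in $L$. Hence
\begin{equation}
\label{eq:scope}
D\subseteq F\subseteq(S\cap B)\cup T.
\end{equation}

\begin{lemma}[Block Decomposition]
\label{lem:decomp}
In every SCM over $G$, $h(S,T)$ is the sum of $\phi_\beta$ over its blocks $\beta$.
\end{lemma}

\begin{proof}
Let $A=\An_T(S)$. By \eqref{eq:trunc}, $\Pr(x_S\mid\dop(T=x_T))=\sum_{x_{A\setminus S}}\prod_{v\in A}\theta_v$. A summation variable $x_u$ occurs only in the kernels of $u$ and of its children in $A$, and these nodes lie in one component. So the sum is the product of $Q_{D,L}(x_F)$ over the blocks. By definition, $h(S,T)$ is the expectation of minus the logarithm of this product under $P_{V\setminus T}$. For each block, $B$ is closed under ancestors in $G-T$. Thus $P_{V\setminus T}$ and $P_B$ have the same marginal on $B\cup\pa(B)$, and this set contains $F$.
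\end{proof}

For the rest of this appendix, fix ranges with at least two elements each and a protocol. Dropping one entry from each row of each kernel gives coordinates in which the positive models form a convex open set $\Theta$. Both $Q_{D,L}(x_F)$ and $P_B(x_F)$ are polynomials in these coordinates. A polynomial identity on $\Theta$ also holds for kernels with zero entries.

\begin{lemma}[Irreducibility]
\label{lem:irred}
Each $Q_{D,L}(x_F)$ arising from a block is an irreducible real polynomial. Two such polynomials are proportional only if they have the same $D$, $L$ and $x_F$.
\end{lemma}

\begin{proof}
Write $Q=Q_{D,L}(x_F)$. It has degree at most one in the coordinates of each node of $C$, and it involves no other coordinates. If $|C|=1$, then $Q$ is a kernel entry, which is a nonconstant affine function and so is irreducible.

Suppose $|C|>1$. Extend $x_F$ to $x^*\in R_V$ and choose $\bar x_v\ne x^*_v$ for each $v$. Consider an edge $u\to w$ with $u\in L$ and $w\in C$. Choose a directed path $w=w_0\to\dots\to w_k$ with $k\ge0$, $w_k\in D$ and all earlier nodes in $L$. By acyclicity it avoids $u$. Give each $v\in C$ a kernel supported on $\{x_v^*,\bar x_v\}$, as follows.
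\begin{itemize}
\item The node $u$ takes the value $x_u^*$ with probability $s$.
\item The node $w$ takes the value $x_w^*$ with probability $t$ if $u$ has the value $x_u^*$, and with probability $1$ otherwise.
\item For $i\geq1$, the node $w_i$ takes its starred value exactly when $w_{i-1}$ does.
\item Every other node of $C$ always takes its starred value.
\end{itemize}
Then $Q=st+1-s$. This depends on both $s$ and $t$, and it is not a product of a function of $s$ and a function of $t$.

The edges just considered connect $C$. So $Q$ has degree exactly one in the coordinates of each node of $C$. If $Q=fg$, degrees add, so the coordinates of each node of $C$ occur in exactly one factor. By the computation above, the two ends of each edge belong to the same factor. By connectivity the other factor is constant.

For the last claim we recover $D$, $L$ and $x_F$ from any nonzero multiple of $Q$. The nodes whose coordinates occur form $C$. If each $v\in C$ is made constant with value $y_v$, then $Q$ becomes the indicator of $y_D=x_D$. As a function of $y_C$ this determines $D$ and $x_D$, and hence $L$ and $F$. Finally, each $u\in F\setminus D$ has a child $w\in C$. At least one row of $\theta_w$ occurs in $Q$, and every such row has the value $x_u$ in position $u$. This determines $x_u$.
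\end{proof}

\begin{lemma}[Independence of Logarithms]
\label{lem:logs}
Let $Q_1,\dots,Q_m$ be pairwise non-proportional irreducible real polynomials that are positive on a nonempty open set. If $a_1,\dots,a_m$ are polynomials and $\sum_ia_i\ln Q_i=0$ on that set, then all $a_i$ are zero.
\end{lemma}

\begin{proof}
Suppose not. Take a monomial of largest degree among all the $a_i$, say in $a_j$, and apply the corresponding partial derivative to the equation. This gives $\sum_i\gamma_i\ln Q_i=r$, where the $\gamma_i$ are constants, $\gamma_j\ne0$ and $r$ is a rational function. Choose a first-order partial derivative $\partial$ with $\partial Q_j\neq0$. Then
\[
\sum_i\gamma_i\frac{\partial Q_i}{Q_i}=\partial r .
\]
Since $Q_j$ does not divide $\partial Q_j$, the reduced denominator of the left side contains $Q_j$ exactly once. Let $Q_j$ occur $k$ times in the reduced denominator of $r$. In the reduced denominator of $\partial r$ it is then absent if $k=0$, and occurs $k+1\ge2$ times if $k\ge1$. This is a contradiction.
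\end{proof}

\begin{lemma}[Independence of Blocks]
\label{lem:indep}
The functions $\phi_\beta$, for distinct blocks $\beta$ of arbitrary terms, are linearly independent on $\Theta$.
\end{lemma}

\begin{proof}
Suppose $\sum_\beta c_\beta\phi_\beta=0$ on $\Theta$. Choose $x^*$ with $q(x^*)>0$, and choose $\bar x_v\neq x_v^*$ for each $v$. Fix $D$ and $L$. By Lemmas~\ref{lem:irred} and~\ref{lem:logs}, the polynomial multiplying $\log Q_{D,L}(x_F^*)$ vanishes:
\begin{equation}
\label{eq:weights}
\sum_{B}c_{(D,L,B)}P_B(x_F^*)=0 .
\end{equation}
Suppose some coefficient here is nonzero, and let $B$ be maximal under inclusion with $c_{(D,L,B)}\ne0$. Let each $v\in B$ take the value $x_v^*$ with probability $s_v$ when all its parents have their starred values, and let it take the value $\bar x_v$ in all other cases. Fix the remaining kernels arbitrarily.

Every node of $B$ has a directed path to $D$ within $B$. So the event $x_F=x_F^*$ occurs exactly when all of $B\cup\pa(B)$ have their starred values, and
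\[
P_B(x_F^*)=q_{\pa(B)\setminus B}\big(x^*_{\pa(B)\setminus B}\big)\prod_{v\in B}s_v .
\]
The first factor is positive. Any other $B'$ with a nonzero coefficient omits some $v\in B$, and then $P_{B'}$ does not involve $s_v$. The monomial $\prod_{v\in B}s_v$ therefore does not cancel in \eqref{eq:weights}, a contradiction.
\end{proof}

\section{Proofs for the Identities of Causal Entropy}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
By Lemma~\ref{lem:decomp}, $\cE$ evaluates to $\sum_\beta c_\beta\phi_\beta$, where $c_\beta$ is the net coefficient of $\beta$. So (c) implies (a), and clearly (a) implies (b). This function is real analytic on the connected open set $\Theta$, whose boundary has measure zero. Under (b) it therefore vanishes on $\Theta$, and Lemma~\ref{lem:indep} gives (c).

\emph{The rules are sound.} For each $x_T$, the distribution \eqref{eq:trunc} factorizes over $G-T$. Under the hypothesis of (R1), fact (F1) gives $I(a;b\mid S\setminus\{a,b\})=0$ in this distribution. Averaging over $q_T$ proves (R1). Under the hypothesis of (R2) we have $\An_{T\setminus v}(S)=\An_T(S)$, and no kernel of this set reads $x_v$. So $S$ has the same distribution under the two atomic interventions, and averaging proves (R2). Thus (d) implies (a).

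\emph{A reduced term is determined by one of its blocks.} Let $h(S,T)$ be reduced and $A=\An_T(S)$. Choose $a\in A$ with no child in $A$. Then $a\in S$. Let $(D,L,B)$ be the block with $a\in D$.

We claim that $S\subseteq F$. Suppose $b\in S\setminus F$. In the moral graph on $A$, the neighbours of $a$ are its parents. The neighbours of a node of $L$ are its parents, its children in $A$, and the parents of those children. All these nodes lie in $C\cup\pa(C)$. On any path from $a$ to $b$ in the moral graph, the first node outside $L\cup\{a\}$ therefore lies in $(F\cap A)\setminus a$. By \eqref{eq:scope} this set is contained in $S\setminus\{a,b\}$. By (F1), rule (R1) applies to $a$ and $b$, which contradicts reducedness.

The claim and \eqref{eq:scope} give $S=F\cap B$, and hence $B=A$. Since (R2) does not apply, $T=\pa(B)\setminus B$. So this block determines the term, and we call it the \emph{leading block}. Every other block of the term has third entry contained in $A\setminus a$, because $a$ has no child in $A$. The leading block is thus the only block whose third entry is $A$.

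\emph{Reduced terms are independent.} In a nonzero combination of reduced terms, choose a term with nonzero coefficient for which $A=\An_T(S)$ has maximal size. Suppose its leading block is also a block of a term $h(S',T')$ with nonzero coefficient. Then $A\subseteq\An_{T'}(S')$, with equality by maximality. So it is the leading block of $h(S',T')$, and the two terms coincide. Its net coefficient is therefore nonzero. By the equivalence of (a) and (c), the combination is not an identity.

\emph{(a) implies (d).} Each rule rewrites a term using terms with smaller $|S|+|T|$ and no new variables. Repeated rewriting expresses $\cE$ as a combination of rule instances plus a combination $\cE'$ of reduced terms. If $\cE$ is an identity, then so is $\cE'$, and hence $\cE'=0$.
\end{proof}

\section{Proofs for the Inequalities of Causal Information Gain}

We call $E\subseteq V\setminus X$ \emph{closed} if it contains its descendants in $G-X$. The sets $M$, $W$ and $M\cup W$ are closed. Changing the kernels in a closed set $E$ does not change the distribution of the nodes outside $E$ under $\dop(X=x)$.

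\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Phi(\theta)$ be the value of $\sum_Sc_Sh(S,X)$ for the kernels $\theta$. Fix one value for each node. For closed $E$, let $\theta^E$ be obtained from $\theta$ by making the nodes of $E$ constant at these values. Then $\Phi(\theta^E)$ equals $\sum_Sc_Sh(S\setminus E,X)$ evaluated at $\theta$.

Since $\sigma(\Lambda)=0$, every block with nonzero net coefficient has $B\cap M=\emptyset$ or $B\cap W=\emptyset$. By Lemma~\ref{lem:decomp}, $\Phi$ is the sum of a function that ignores the kernels in $M$ and a function that ignores the kernels in $W$. Hence
\[
\Phi(\theta)=\Phi(\theta^M)+\Phi(\theta^W)-\Phi(\theta^{M\cup W}).
\]
Comparing with \eqref{eq:J}, it remains to show that
\begin{equation}
\label{eq:obs}
h(S,X)=H(S)\ \text{ if }S\cap M=\emptyset,\qquad
h(S,X)=H(S\mid X)\ \text{ if }S\cap W=\emptyset .
\end{equation}
The first equation is (R2). The second is trivial if $W=V\setminus X$. Otherwise $q=p$, and $B=\An_X(S)$ is disjoint from $\An_\emptyset(X)$. The union of these two sets is closed under ancestors in $G$. Summing out the proper ancestors of $X$ gives $\Pr(x_B,x)=p(x)\prod_{v\in B}\theta_v$. So conditioning on $X=x$ and intervening with $X=x$ give the same distribution of $S$. Averaging over $q=p$ finishes the proof.
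\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\Lambda_i=\sum_Sc_{i,S}I_c(S)$ and $\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_d)$. In the models we construct, each node other than $X$ consists of a few control bits and one further bit for each of many layers.

\medskip\noindent\emph{Step 1: test models.} For a binary SCM $\rho$ over $G-X$ and a closed set $E$, define $f_\rho(E)\in\R^d$ by $f_\rho(E)_i=\sum_Sc_{i,S}H_\rho(S\setminus E)$. Put
\[
\Delta(\rho)=f_\rho(\emptyset)-f_\rho(M)-f_\rho(W)+f_\rho(M\cup W).
\]
Each coordinate of $\Delta$ is an expression for the graph $G-X$. The blocks of $h(S,\emptyset)$ in $G-X$ are the blocks of $h(S,X)$ in $G$. A set that avoids $M$ or avoids $W$ has no active block, because $M$ and $W$ are closed. So the net coefficients of the active blocks in the $i$th coordinate form the vector $\sigma(\Lambda_i)$.

By Theorem~\ref{thm:complete} applied to $G-X$, no nontrivial combination of the coordinates of $\Delta$ vanishes for all binary $\rho$. We can thus choose $\rho_1,\dots,\rho_d$ so that the matrix $\Gamma$ with columns $\Delta(\rho_j)$ is invertible.

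\medskip\noindent\emph{Step 2: control bits.} Choose $x_1\in R_X$, with $p(x_1)\ne q(x_1)$ if $q\neq p$. Every node of $M$ stores a sign, equal to $+1$ if $X=x_1$ and to $-1$ otherwise. We also define a vector $\xi$ of $r$ fair bits, a kernel for $X$, and a constant $\kappa\ne0$.

If $q\ne p$, let $r=0$ and $\kappa=p(x_1)-q(x_1)$. Draw $X$ from $p$, ignoring its parents.

If $q=p$, let $r$ be the number of proper ancestors of $X$. An active block exists, so $W\ne\emptyset$ and $r\ge1$. Each proper ancestor $u$ of $X$ draws an independent fair bit $\xi_u$. Every $v\in W$ stores $\xi_u$ for all such $u$ in $\An_X(v)$. The parents of $X$ together store all of $\xi$. Let $\tau=1$ if all the $\xi$-bits they store equal $1$, let $\tau=-1$ if all equal $0$, and let $\tau=0$ otherwise. Choose $x_0\ne x_1$, put $\varepsilon=\frac12\min_xp(x)$, and give $X$ the positive kernel
\[
p(x)+\varepsilon\tau\,\big(\one[x=x_1]-\one[x=x_0]\big).
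\]
Since $\tau$ has mean zero, $X$ has distribution $p$. Put $\kappa=\varepsilon2^{-r}$.

A control bit that a node does not draw itself is read from one fixed parent that can supply it. The kernels are then defined for all parent values. Let $P$ be the observational distribution of $(\xi,X)$, and let $P'$ be the product of the uniform distribution and $q$. In the case $q=p$,
\begin{equation}
\label{eq:diff}
(P-P')(\xi,x)=\kappa\big(\one[\xi\equiv1]-\one[\xi\equiv0]\big)\big(\one[x=x_1]-\one[x=x_0]\big).
\end{equation}

\medskip\noindent\emph{Step 3: layers.} A layer gives one more bit to each node $v\ne X$, using fresh noise. In a layer of type $(j,t)$ with $t\in\{-1,1\}$, call $v$ \emph{off} if it stores a sign different from $t$ or stores a $\xi$-bit equal to $0$. If $v$ is off, its new bit is $0$. Otherwise it is drawn from the kernel of $v$ in $\rho_j$, applied to the bits that the parents of $v$ in $G-X$ have in this layer.

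For $t\in(-1,1)$, each node independently follows the rule of type $(j,\operatorname{sgn}t)$ with probability $|t|$, and otherwise sets its new bit to $0$. The kernels then depend continuously on $t\in[-1,1]$.

The control bits are functions of $(\xi,X)$, and neither they nor $X$ read any layer. Given $(\xi,X)$, the layers are therefore independent, and their conditional distributions are the same with and without the intervention. For one layer, let $e_S(\xi,x)$ be the entropy of its bits in $S$ given $(\xi,x)$. Define the \emph{contribution} of the layer as the vector with coordinates
\[
\sum_{\xi,x}(P-P')(\xi,x)\sum_Sc_{i,S}\,e_S(\xi,x),\qquad i=1,\dots,d.
\]
Conditioning on $(\xi,X)$ lowers $H(S)$ by at most $r+\log|R_X|$. Conditioning on $\xi$ lowers each $H(S\mid\dop(X=x))$ by at most $r$. Hence $\boldsymbol\Lambda$ differs from the sum of all contributions by a vector bounded independently of the number and types of the layers. Each single contribution is also uniformly bounded, since $0\le e_S\le|V|$.

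We claim that a layer of type $(j,t)$ with $t\in\{-1,0,1\}$ contributes exactly $t\kappa\Delta(\rho_j)$. This is clear for $t=0$. For $t=\pm1$, the set $E$ of nodes that are off is closed and determined by $(\xi,x)$, so $e_S(\xi,x)=H_{\rho_j}(S\setminus E)$. Take $t=1$.
\begin{itemize}
\item If $q\ne p$, then $E=\emptyset$ for $x=x_1$ and $E=M$ otherwise. The contribution is $\kappa(f_{\rho_j}(\emptyset)-f_{\rho_j}(M))$. This equals $\kappa\Delta(\rho_j)$, because $W=V\setminus X$.
\item If $q=p$, then by \eqref{eq:diff} only four points count. For $\xi\equiv1$ we have $E=\emptyset$ at $x_1$ and $E=M$ at $x_0$. For $\xi\equiv0$ we have $E=W$ at $x_1$ and $E=M\cup W$ at $x_0$. The contribution is again $\kappa\Delta(\rho_j)$.
\end{itemize}
For $t=-1$, the nodes of $M$ are switched off by the opposite sign, which negates the result in both cases.

\medskip\noindent\emph{Step 4: a continuous family.} For an integer $n\ge1$ and $z\in[-n,n]^d$, let $\cC_z$ be the model with $dn$ layers of types $(j,t_{jk})$, where
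\[
t_{jk}=\operatorname{sgn}(z_j)\min\{1,\max\{0,|z_j|-k+1\}\},\qquad 1\le j\le d,\quad 1\le k\le n .
\]
Its ranges do not depend on $z$, and its kernels are continuous in $z$. For each $j$ we have $\sum_kt_{jk}=z_j$, and at most one $t_{jk}$ lies outside $\{-1,0,1\}$. By Step 3 there is a constant $K_0$, independent of $n$ and $z$, with
\[
\|\boldsymbol\Lambda(\cC_z)-\kappa\Gamma z\|_\infty\le K_0 .
\]

\medskip\noindent\emph{Step 5: positivity and exact values.} Let $\cC_z^\eta$ be obtained by mixing the kernel of each $v\ne X$ with the uniform distribution on its range, with weight $\eta>0$. This model is positive, and we check that it lies in $\cM_p$. This is clear if $q\ne p$. If $q=p$, the control bits of the proper ancestors of $X$ are still generated without reading any layer. Their kernels commute with flipping all $\xi$-bits. So $\tau$ still has mean zero, and $X$ has distribution $p$.

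Given $y$, set $n=\lceil\|(\kappa\Gamma)^{-1}\|(\|y\|_\infty+K_0+1)\rceil$, using the operator norm induced by $\|\cdot\|_\infty$. With $n$ fixed, $\boldsymbol\Lambda$ is a uniformly continuous function of the kernels. For small enough $\eta$ we therefore have $\|\boldsymbol\Lambda(\cC^\eta_z)-\kappa\Gamma z\|_\infty\le K_0+1$ for all $z\in[-n,n]^d$. The continuous map
\[
z\longmapsto(\kappa\Gamma)^{-1}\big(y+\kappa\Gamma z-\boldsymbol\Lambda(\cC_z^\eta)\big)
\]
then sends $[-n,n]^d$ into itself. By Brouwer's theorem it has a fixed point $z$, and there $\boldsymbol\Lambda(\cC_z^\eta)=y$. Each node other than $X$ has at most $|V|+dn$ bits, which gives the size bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sign}]
If there is an active block, the signature is nonzero and Theorem~\ref{thm:main}(b) applies. Suppose there is none. Then $I_c(S)=J(S)$ and $S\cap M\cap W=\emptyset$. If $q\ne p$, this means $S\cap M=\emptyset$, and both sides of the claimed equation vanish.

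Let $q=p$, and put $S_0=S\setminus(M\cup W)$. By \eqref{eq:obs}, $H(S_0)=H(S_0\mid X)$. Hence
\[
J(S)=H(S\cap M\mid S\setminus M)-H(S\cap M\mid S_0,X).
\]
It suffices to show that $S\cap M$ and $S\cap W$ are independent given $S_0$ and $X$.

The probability $\Pr(x_S,x)$ is the product of the kernels in $A'=\An_X(S)\cup\An_\emptyset(X)$, summed over the variables outside $S\cup X$. Consider a block $(D,L,B)$ with $B\cap M\ne\emptyset$. It is not active, so $B$ avoids $W$ and contains no ancestor of $X$. All children in $A'$ of nodes of $L$ then lie in $\An_X(S)$, and so in $D\cup L$. The sum over $x_L$ thus splits off the factor $Q_{D,L}(x_F)$. By \eqref{eq:scope}, this factor does not involve $x_{S\cap W}$.

After splitting off all such blocks, the remaining kernels belong to nodes outside $M$, whose parents are also outside $M$. So $\Pr(x_S,x)$ is the product of a factor free of $x_{S\cap W}$ and a factor free of $x_{S\cap M}$. This is the required conditional independence.
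\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dpi}]
For a node $v$, the term $h(v,X)$ has a single block. It has $D=\{v\}$ and is active exactly when $v\in M\cap W$. The statement about $Y_1,\dots,Y_d$ now follows from Theorem~\ref{thm:main}(b). If (i) or (ii) fails, then $Z\in M\cap W$. So $I_c(Z)-I_c(Y)$ has nonzero signature and takes every real value.

Assume (i) and (ii), so that $Z\notin W$. Suppose first that some directed path from $X$ to $Z$ avoids $Y$. Then (iii) fails. Draw $X$ from $p$, copy it along this path, and make all other nodes constant. This gives $I_c(Z)=H(X)>0=I_c(Y)$, so the inequality fails too.

Otherwise $Y$ lies on a directed path from $X$ to $Z$. Then $Y,Z\in M\setminus W$, and Corollary~\ref{cor:sign} gives $I_c(Y)=I(X;Y)$ and $I_c(Z)=I(X;Z)$. If (iii) holds, the ordinary data processing inequality applies.

Suppose (iii) fails, and let $B=\An_X(Z)$. By (ii), the sets $B$ and $\An_\emptyset(X)$ are disjoint, and every edge between them points out of $X$. A path from $X$ to $Z$ that is open given $Y$ consists of ancestors of $\{X,Y,Z\}$, so it lies in the union of these two sets. It visits $X$ only once, so it lies in $B\cup X$. The directed paths from its colliders to $Y$ lie in $B$. Hence $X$ and $Z$ are d-connected given $Y$ in the subgraph induced on $B\cup X$, in which $X$ is a root.

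By (F2), some positive model on this subgraph has $I(X;Z\mid Y)>0$. Replacing the distribution of the root $X$ by $p$ does not change the conditional distribution of $Z$ given $(X,Y)$, so this remains true. Make all nodes outside $B\cup X$ constant. Finally, append a copy of $Y$ to each later node on a directed path from $Y$ to $Z$. This is a model in $\cM_p$, and in terms of the original variables it has
\[
I_c(Z)=I(X;Y,Z)>I(X;Y)=I_c(Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Put $W=V\setminus X$. Condition (i) then says that the signature is zero. With this $W$, the proof of Theorem~\ref{thm:main}(a) uses nothing about $p$ or $q$, and it applies unchanged to a set $X$. So (i) implies
\[
\sum_Sc_SI_c(S)=\sum_Sc_SH(S\cap M\mid S\setminus M)
\]
for all models and protocols. Under (i), the inequality is therefore equivalent to (ii).

Suppose (i) fails. Let the nodes of $X$ be binary and constantly equal to $1$, and let the protocol set them all to $0$. Each node of $M$ is reached from $X$ by a directed path whose later nodes lie in $M$. It can therefore store a sign, equal to $+1$ without the intervention and to $-1$ with it. Steps 1 and 3 of the proof of Theorem~\ref{thm:main}(b) apply with $d=1$, $r=0$ and $\kappa=1$. With $n$ layers of type $(1,t)$, the expression equals $tn\Delta(\rho_1)+O(1)$, where $\Delta(\rho_1)\neq0$. This is negative for a suitable $t\in\{-1,1\}$ and large $n$.
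\end{proof}

\end{document}
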